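# Average Connectivity Is Enough: Explaining Domain Transfer under the InfoNCE Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier fitted to contrastive features of one domain often works on another, although the features keep the domains apart. Existing connectivity-based explanations concern a spectral surrogate of the training loss, and they need either a block model or a specially designed classifier. We analyze the normalized InfoNCE loss itself, on arbitrary graphs made of weakly linked expanders of comparable mass. In a range of temperatures $\tau$, we determine the geometry of every near-minimizer. Features concentrate exponentially around cluster centers, and the cosine of two centers is $\tau\log(1+\text{connectivity})$ up to small corrections. Consequently, an ordinary cross-entropy probe ranks source classes by their *average* connectivity to each target cluster, with exponentially small error. The spectral surrogate lacks this property: on some graphs it misclassifies almost the whole target, while InfoNCE makes no errors.

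## 1 Introduction

In unsupervised domain adaptation (UDA), a learner has labels in a source domain and must predict in a target domain. Shen et al. (2022) found that contrastive pre-training on both domains, followed by training on source labels, is a strong UDA method even though its features are not domain-invariant. They attributed this to *connectivity*. In particular, augmentations should link a sketched clock to a photographed clock (strength $\alpha$) more often than to a photographed butterfly (strength $\gamma$).

Their proof uses the spectral contrastive loss, a stochastic block model, and a feature dimension tuned to the number of classes $r$. HaoChen et al. (2022) treated general clustered graphs, with a spectral loss and a preconditioned classifier. When only average connectivity is controlled, their error bound is $O(r\log^2(1/\epsilon)\,\gamma/\alpha)$, where $\epsilon$ bounds the probability that a positive pair leaves a cluster. This bound is informative only when $\alpha/\gamma$ is very large.

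Does connectivity explain transfer for the loss and the classifier used in practice? We prove that it does for weakly linked clusters.

- **Geometry.** We describe all near-minimizers of InfoNCE, in every dimension at least the number of clusters. The graph need not be random or symmetric (Theorem 1).
- **Transfer.** A cross-entropy probe follows average connectivity, with exponentially small error (Theorem 2). If the averages have the pattern studied by Shen et al., the threshold is $\alpha/\gamma=1$ in the weak-link limit, with success above it and failure below it (Corollary 3).
- **Separation.** With the spectral loss, the same probe can have target error near one for arbitrarily large $\alpha/\gamma$ (Proposition 4).

## 2 Related work

**Connectivity and transfer.** The augmentation graph and the spectral loss are due to HaoChen et al. (2021). The closest results are those of Shen et al. (2022) and HaoChen et al. (2022), and our leakage and expansion assumptions follow the latter. HaoChen et al. (2022) also obtain exponential error, but only when *every* target input is linked more strongly to the correct source class. They do not need our assumption of comparable cluster masses. Garg et al. (2023) study a model with spurious features, and Jiao et al. (2026) add an adversarial alignment term.

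**Minimizers of InfoNCE.** An unconstrained similarity function learns the log density ratio of positive pairs (van den Oord et al., 2018). Vock et al. (2026) characterize when unit vectors can realize this optimum. At a fixed temperature they cannot once links are weak enough, and we work in that regime. When positives are independent draws from one class, optimal features collapse to a simplex (Graf et al., 2021; Awasthi et al., 2022), or under imbalance to the solution of a convex program (Nguyen et al., 2026). Parulekar et al. (2023) prove cluster preservation for restricted function classes. These collapse results have no positive pairs between clusters, and those are the pairs that produce transfer.

**Techniques.** We use convexity in the Gram matrix, as in Fang et al. (2021). We also use perturbation under quadratic growth (Bonnans and Shapiro, 2000) and a sphere-valued version of the truncation method of De Giorgi and Stampacchia (Stampacchia, 1965).

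## 3 Setup

### 3.1 Unsupervised domain adaptation

**Data.** Positive pairs follow a symmetric distribution $w$ on $\mathcal X\times\mathcal X$, where $\mathcal X$ is finite and the marginal $\mu$ is positive. The inputs are partitioned into clusters $\mathcal X_1,\dots,\mathcal X_m$ with $m\ge4$. Write $a(x)$ for the cluster of $x$, $\pi_a=\mu(\mathcal X_a)$, and $\mathbb E_a$ for expectation conditional on $\mathcal X_a$.

Clusters $1,\dots,r$ are the labeled source classes. The target is a set $T$ of other clusters. Further unlabeled clusters are allowed.

**Connectivity.** For $a\ne b$, define
$$\ell_{ab}=\frac{w(\mathcal X_a\times\mathcal X_b)}{\pi_a\pi_b}.$$
This is an average: it does not specify which inputs carry the links.

### 3.2 Methods

**Pre-training.** An encoder $f$ maps $\mathcal X$ to the unit sphere of $\mathbb R^k$. The population InfoNCE loss (Wang and Isola, 2020), multiplied by the temperature $\tau$, is
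$$\mathcal L(f)=-\mathbb E_{(x,x^+)\sim w}\langle f(x),f(x^+)\rangle+U(f),\qquad U(f)=\tau\,\mathbb E_{x\sim\mu}\log\mathbb E_{x'\sim\mu}e^{\langle f(x),f(x')\rangle/\tau}.$$
A *$\delta$-minimizer* has loss within $\delta$ of the minimum over all encoders.

**Probing.** The *cross-entropy probe* has scores $Bf(x)$, where $B\in\mathbb R^{r\times k}$ minimizes, for a fixed $\eta>0$,
$$J(B)=-\sum_{j=1}^r\mathbb E_j\log\operatorname{softmax}(Bf(x))_j+\frac\eta2\|B\|_F^2 .$$
The *centered mean probe* gives class $j$ the score $\langle f(x)-\mathbb E_Tf,\ \mathbb E_jf\rangle$, where $\mathbb E_Tf$ is the mean target feature. Neither probe uses target labels.

## 4 Intuitions and analysis

### 4.1 Theoretical setup

Let $P(x,b)=w(\{x\}\times\mathcal X_b)/\mu(x)$. We measure leakage in two norms, and imbalance additively:
$$\epsilon=\max_x\sum_{b\ne a(x)}P(x,b)>0,\qquad \sigma=\max_x\Big(\sum_{b\ne a(x)}P(x,b)^2\Big)^{1/2},\qquad \iota=\max_{a,b}|\pi_a-\pi_b|.$$

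Fix $\lambda,\tau_0>0$ and $\kappa\ge1$. The positive constants $c,C,C_0$, and those in $O(\cdot)$, depend only on $\lambda,\tau_0,\kappa,\eta$. In particular, they do not depend on $|\mathcal X|$, $m$, $r$ or $k$.

**Assumption 1 (clusters).** For every $a$ and every function $g$,
$$\mathcal E_a(g):=\frac1{2\pi_a}\sum_{x,x'\in\mathcal X_a}w(x,x')\|g(x)-g(x')\|^2\ \ge\ \lambda\operatorname{Var}_a(g).$$
Moreover, $1/(\kappa m)\le\pi_a\le\kappa/m$ and $\iota\le1/C_0$.

The last condition is automatic once $m\ge\kappa C_0$.

**Assumption 2 (temperature).** We have $\tau\ge\tau_0$, and $t:=\tau m$ satisfies $C_0\le t\le 1/(2\kappa\epsilon)$.

The results compare a signal $H$ with a noise level $\varrho$:
$$H_{ab}=\tau\log(1+\ell_{ab}),\qquad \varrho=\sigma\,(1+t\epsilon\sqrt m).$$

### 4.2 Simple example

Take four equally likely inputs: a clock and a butterfly, each sketched and photographed. Let the connectivity be $\alpha$ across domains, $\beta$ across classes, and $\gamma$ across both. Under Assumption 2, Lemmas 1 and 2 below show that the optimal cosines are exactly
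$$n+\tau\log(v^2+\alpha),\qquad n+\tau\log(v^2+\beta),\qquad n+\tau\log(v^2+\gamma)$$
for some $n$ and some $v\approx1$. The features form a distorted tetrahedron, so the domains remain separable.

A probe trained on sketches points along the difference of the two sketch features. The inner product of this difference with the photographed clock is $\tau\log\frac{v^2+\alpha}{v^2+\gamma}$. Transfer therefore occurs exactly when $\alpha>\gamma$, whatever the value of $\beta$.

With larger clusters, links may pull most inputs in the wrong direction even when their average pull is right. But deforming a cluster meets a restoring force of order $\lambda$, while moving the whole cluster meets one of order $1/t$. InfoNCE thus amplifies the average pull by a factor $t$ relative to the individual pulls.

### 4.3 Theory for general graphs

**Theorem 1 (geometry).** *Let Assumptions 1 and 2 hold, let $k\ge m$, and let $f$ be a $\delta$-minimizer with $0\le\delta\le\sigma^2/(mt)$. There are unit vectors $z_1,\dots,z_m$ and numbers $u_a=O(1/m)$ with the following properties.*

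*(a) For $0<s\le\kappa t\sigma$,*
$$\Pr_{x\sim\mu}\big[\|f(x)-z_{a(x)}\|>s\big]\le 2e^{-cs/\sigma}+2m\delta/\sigma^2 .$$

*(b) For all $a\ne b$,*
$$\langle z_a,z_b\rangle=\tau\log(1+\ell_{ab})+u_a+u_b+O(\varrho+\iota^2/\tau).$$

*(c) Any union of clusters, such as a domain, can be recognized from $f(x)$ by an affine classifier with error $O(m\sigma^2)$.*

For $a\in T$, define the centered signal $H^T_{aj}=H_{aj}-\sum_{b\in T}\pi_bH_{bj}\big/\sum_{b\in T}\pi_b$.

Call the graph *class-symmetric on average* if its clusters are the class–domain pairs of any number of domains, and $\pi,\ell$ are unchanged by every relabeling of the classes applied in all domains at once. The edges themselves need no symmetry.

**Theorem 2 (transfer).** *In the setting of Theorem 1, let $s>0$. Outside a set of $\mu$-measure at most $2e^{-cs/\sigma}+2m\delta/\sigma^2$, the following hold for all $a\in T$, all $x\in\mathcal X_a$, and all classes $i,j$.*

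*(i) If $H_{ai}-H_{aj}\ge s\ge C(\varrho+1/r)$, the cross-entropy probe ranks $i$ above $j$ at $x$.*

*(ii) If the graph is class-symmetric on average, (i) holds without the term $1/r$.*

*(iii) If $H^T_{ai}-H^T_{aj}\ge s\ge C(\varrho+\iota^2/\tau)$, the centered mean probe ranks $i$ above $j$ at $x$.*

The theorem does not mention the true target labels, so it predicts failure as well as success. For example, with two classes and target clusters $1',2'$, the criterion in (iii) is the sign of $H_{1'1}+H_{2'2}-H_{1'2}-H_{2'1}$.

**Corollary 3 (threshold).** *Let Assumptions 1 and 2 hold, and let $f$ minimize $\mathcal L$ with $k\ge m$. Suppose the clusters are class–domain pairs of equal mass, with connectivity $\alpha$ across domains, $\beta$ across classes, and $\gamma$ across both. Let the target be one domain, and suppose $s=\tau\log\frac{1+\alpha}{1+\gamma}$ satisfies $|s|\ge C\varrho$.*

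*Then $(2m/r)e^{-c|s|/\sigma}$ bounds the target **error** of the cross-entropy probe if $\alpha>\gamma$, and bounds its target **accuracy** if $\alpha<\gamma$.*

Since $|s|\asymp\tau|\alpha-\gamma|$, the margin condition amounts to
$$\tau\gtrsim\sigma/|\alpha-\gamma|\qquad\text{and}\qquad|\alpha-\gamma|\gtrsim m^{3/2}\epsilon\sigma .$$
Two regimes illustrate this.

- *Weak links.* Fix a graph with $\alpha>\gamma$ and scale down its cross-cluster weights, moving the removed weight to self-loops. The first condition is unchanged and the second eventually holds. So every ratio $\alpha/\gamma>1$ suffices. At the largest permitted temperature the error is $e^{-\Omega(1/\epsilon)}$, with a graph-dependent constant.
- *Many classes.* Suppose $P(x,b)=O((\alpha-\gamma)/m)$ for $b\ne a(x)$. At any fixed temperature, both conditions hold when $m$ is large and $m\epsilon$ is small. With two domains the error is $e^{-\Omega(\sqrt m)}$.

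**Disentanglement.** In Corollary 3, let $i',j'$ be the target counterparts of source classes $i\ne j$. The proof also gives
$$\langle z_i-z_j,\ z_{i'}-z_{j'}\rangle=2s+O(\varrho),\qquad\langle z_i-z_j,\ z_i+z_j-z_{i'}-z_{j'}\rangle=O(\varrho).\tag{1}$$
Class and domain directions are thus nearly orthogonal, while the class directions of the two domains are only partly aligned. This agrees qualitatively with the cosines of 0.19 and 0.40 that Shen et al. measured between source and target classifiers. In their expected block model, those directions coincide.

**Finitely many negatives.** A minimizer of InfoNCE with $M$ negatives is an $O(1/M)$-minimizer of $\mathcal L$ (Appendix A.4). Both theorems therefore apply once $M\ge Cmt/\sigma^2$.

**Proof sketch.** We first solve the problem for encoders that are constant on clusters. Its optimality conditions give a lower bound on the loss of every encoder. This bound forces the feature covariance to be small, so negatives exert little force inside a cluster. Folding the sphere onto a small cap then shows that the mass outside the cap halves whenever its radius grows by $O(\sigma)$. Rotating the clusters rigidly locates their centers, and strong convexity carries the geometry over to the probe. The full proof is in Appendix A.

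### 4.4 Setting where the spectral loss underperforms InfoNCE

The spectral loss is $-2\mathbb E_w\langle f(x),f(x^+)\rangle+\mathbb E_{\mu\otimes\mu}\langle f(x),f(x')\rangle^2$, minimized over $f:\mathcal X\to\mathbb R^k$.

**Proposition 4.** *Fix $\Lambda\ge2$ and $\zeta\in(0,1/3]$. For every sufficiently small $\epsilon$, there is a graph with two classes, two domains, equal masses, $\lambda=1/4$, leakage $\epsilon$, and $\alpha=\beta=\Lambda\gamma$, such that for every $k\ge4$:*

*(a) On every minimizer of the spectral loss, both probes have target error at least $1-\zeta$.*

*(b) On every minimizer of InfoNCE with $C\zeta^{-1}\log(1/\zeta)\le\tau\le1/(8\epsilon)$, the cross-entropy probe has target error zero.*

In this graph, a small fraction of the target inputs carries all links to the correct source class. InfoNCE passes their information to the rest of the cluster.

## 5 Conclusion

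For weakly linked expanders, average connectivity determines the geometry of InfoNCE features and the target predictions of an ordinary linear probe. No domain invariance is involved.

The result has limits. Assumption 2 forces $\epsilon=O(1/m)$, which excludes block models with heavy leakage. Our constants grow exponentially in $1/\tau_0$. We also require $k\ge m$, a frozen encoder, and near-optimality among all encoders. Lower dimensions, and the function-class effects emphasized by Saunshi et al. (2022), are not addressed.

## A Additional details for Section 4

The constant $C_0$ is chosen last, and no other constant depends on it. Since $\pi_b\ell_{ab}=\mathbb E_aP(x,b)$, the assumptions give
$$\frac{\epsilon}{\sqrt m}\le\sigma\le\epsilon\le\frac1t,\qquad m\le Ct,\qquad\varrho\le\frac C{\sqrt t},\qquad H_{ab}\le\kappa t\sigma\le\frac12,\qquad\sum_{b\ne a}H_{ab}\le\frac12 .$$
We use these facts without comment.

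Define the cross-cluster operator
$$(Wg)(x)=\frac1{\mu(x)}\sum_{x':\,a(x')\ne a(x)}w(x,x')g(x').$$
It is self-adjoint on $L^2(\mu)$, with norm at most $\epsilon$ by the Schur test. If $g$ is constant on clusters, with values given by the rows of a matrix $X$, then $\|Wg(x)\|\le\sigma\|X\|_{\rm op}$. For every encoder,
$$\mathcal L(f)=\text{const}+\sum_a\pi_a\mathcal E_a(f)-\langle f,Wf\rangle_\mu+U(f).\tag{2}$$

### A.1 Proof of Theorem 1

We first construct the ideal Gram matrix of the centers.

**Lemma 1.** *There are $u,n\in\mathbb R^m$ with entries $O(1/m)$, and a positive semidefinite matrix $G$ with unit diagonal, such that the following hold with*
$$N_a=e^{n_a/\tau},\qquad v_a=e^{(u_a-n_a/2)/\tau},\qquad p_a=\frac{\pi_av_a}{\sum_b\pi_bv_b}.$$

*(i) $Gp=0$ and $N_a=\sum_b\pi_be^{G_{ab}/\tau}$. For $a\neq b$, $\ \frac12e^{G_{ab}/\tau}(N_a^{-1}+N_b^{-1})=v_av_b+\ell_{ab}$.*

*(ii) $\sum_b|G_{ab}|\le C$, and $h^\top Gh\ge\|h\|^2/4$ for all $h\perp\mathbf 1$.*

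*(iii) For $a\ne b$, $\ G_{ab}=H_{ab}+u_a+u_b-\tau\log\cosh\frac{n_a-n_b}{2\tau}+O(\sigma)$. The $\cosh$ term is $O(\sigma+\iota^2/\tau)$.*

*(iv) Every permutation of the clusters that preserves $\pi,\ell$ also preserves $u,n,G$.*

*Proof.* Let $(u,n)$ range over the cube $[-A/m,A/m]^{2m}$, with $A$ to be fixed. Define $v,p$ as above, set $R_{aa}=0$, and for $a\ne b$ set
$$R_{ab}=\tau\log\Big(1+\frac{\ell_{ab}}{v_av_b}\Big)-\tau\log\cosh\frac{n_a-n_b}{2\tau}.$$
On the cube, $v_a=1+O_A(1/t)$. So the first term is $H_{ab}(1+O_A(1/t))$. The $\cosh$ term is at most $(n_a-n_b)^2/(8\tau)=O_A(1/(mt))$. Using also $\pi_a\le1/m+\iota$, we get
$$\sum_b|R_{ab}|\le\tfrac12+O_A(1/C_0),\qquad p_{\max}\le\tfrac14+O_A(1/C_0).$$

Let $G'$ have unit diagonal and off-diagonal entries $u'_a+u'_b+R_{ab}$. The equation $G'p=0$ reads
$$(1-2p_a)u'_a+\langle p,u'\rangle=-y_a,\qquad y_a:=p_a+\sum_bp_bR_{ab}.\tag{3}$$
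Multiplying by $\omega_a=p_a/(1-2p_a)$ and summing gives
$$\langle p,u'\rangle=-\frac{\sum_a\omega_ay_a}{1+\sum_a\omega_a}.$$
Thus (3) has a unique solution. Since $\sum_a\omega_a\le2+O_A(1/C_0)$ and $\|y\|_\infty\le(\frac32+O_A(1/C_0))p_{\max}$,
$$|\langle p,u'\rangle|\le(1+O_A(1/C_0))\,p_{\max}.\tag{4}$$

For $C_0$ large given $A$, it follows that $\|u'\|_\infty\le24\kappa/m$ and $\sum_b|G'_{ab}|\le2+48\kappa$. Put $n'_a=\tau\log\sum_b\pi_be^{G'_{ab}/\tau}$. Then $|n'_a|\le C\sum_b\pi_b|G'_{ab}|\le C/m$, with $C$ independent of $A$.

Fix $A$ larger than this constant and $24\kappa$. The continuous map $(u,n)\mapsto(u',n')$ preserves the cube and commutes with the permutations in (iv). Brouwer's theorem gives a fixed point in the invariant part of the cube. Let $G=G'$ there. Substitution verifies (i), and (iv) holds by construction.

For (ii), note that $y_a\ge p_{\max}-O(1/C_0)$. By (3) and (4), $u_a\le O(1/C_0)$. Since
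$$G=u\mathbf 1^\top+\mathbf 1u^\top+\operatorname{diag}(1-2u_a)+R,$$
we get $h^\top Gh\ge(\frac12-O(1/C_0))\|h\|^2$ for $h\perp\mathbf 1$. Every vector is such an $h$ plus a multiple of the null vector $p$. Hence $G\succeq0$, and its other $m-1$ eigenvalues are at least $1/4$.

The formula in (iii) follows from $H_{ab}/t\le\kappa\sigma$. To bound the $\cosh$ term, write $\operatorname{osc}$ for the largest entry minus the smallest, and put
$$\Omega=\operatorname{osc}u+\operatorname{osc}n=O(1/m),\qquad\xi=\iota+\tau\epsilon+\Omega/t .$$
Then $\operatorname{osc}p\le C\xi$ and $\sum_b\pi_b|R_{ab}|\le C\xi$, so (3) gives $\operatorname{osc}u\le C\xi$. The function $g\mapsto\tau e^{g/\tau}$ is $C$-Lipschitz on the relevant bounded interval. Therefore
$$\tau N_a=\tau\pi_ae^{1/\tau}+\tau(1-\pi_a)e^{2u_1/\tau}+O(\xi),$$
and $\operatorname{osc}n\le C\xi$. Absorbing $\Omega/t$ gives $\Omega\le C(\iota+\tau\epsilon)$. The $\cosh$ term is thus $O(\iota^2/\tau+\tau\epsilon^2)$, and $\tau\epsilon^2\le\epsilon/m\le\sigma$. ∎

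Call $X^*\in\mathbb R^{m\times k}$ *ideal* if $X^*X^{*\top}=G$. Its rows $z_a^*$ define an encoder $f^*(x)=z^*_{a(x)}$, whose loss $\mathcal L^*$ depends only on $G$. By Lemma 1(ii), $\|X^*\|_{\rm op}\le C$. Let $\operatorname{dist}(X)$ be the Frobenius distance from $X$ to the set of ideal matrices.

**Lemma 2.** *For any encoder $f$, let $\bar X$ have rows $\bar f_a=\mathbb E_af$, and let $V=\sum_a\pi_a\operatorname{Var}_af$. Then*
$$\mathcal L(f)-\mathcal L^*\ge c\Big(V+\|\bar X^\top p\|^2+\frac{\operatorname{dist}(\bar X)^2}{mt}\Big)-C\sigma\sqrt V .$$

*Proof.* Let $\Delta(x,x')=\langle f(x),f(x')\rangle-G_{a(x)a(x')}$. Its block averages form the matrix $\bar\Delta=\bar X\bar X^\top-G$. Let $q_x(x')=\mu(x')e^{G_{a(x)a(x')}/\tau}/N_{a(x)}$, a probability distribution comparable to $\mu$. Because $|\Delta/\tau|\le C$,
$$U(f)-U(f^*)=\tau\,\mathbb E_x\log\mathbb E_{q_x}e^{\Delta/\tau}\ge\mathbb E_x\mathbb E_{q_x}\Delta+\frac c\tau\,\mathbb E_x\operatorname{Var}_{q_x}\Delta .$$

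By Lemma 1(i) and the symmetry of $\bar\Delta$, the first term equals
$$\Big\|\sum_a\pi_av_a\bar f_a\Big\|^2+I+O(V/t),\qquad I:=\sum_{a\ne b}\pi_a\pi_b\ell_{ab}\bar\Delta_{ab}.$$
For the diagonal we used $\bar\Delta_{aa}=-\operatorname{Var}_af$ and $e^{1/\tau}/N_a-v_a^2=O(1/\tau)$.

For the second term, note that $\sum_bp_b\bar\Delta_{ab}=\langle\bar f_a,\bar X^\top p\rangle$. Comparability of the measures and Jensen's inequality give
$$\mathbb E_x\operatorname{Var}_{q_x}\Delta\ge c\sum_a\pi_a\operatorname{Var}_{b\sim p}\bar\Delta_{ab}\ge c\,\frac{\|\bar\Delta\|_F^2}{m^2}-C\|\bar X^\top p\|^2 .$$
Keeping only a small constant fraction of this nonnegative variance, we obtain
$$U(f)-U(f^*)\ge I+\tfrac14\|\bar X^\top p\|^2+\frac c{mt}\|\bar\Delta\|_F^2-\frac{CV}t.\tag{5}$$

Take the ideal matrix closest to $\bar X$. Put $\bar f(x)=\bar f_{a(x)}$ and $g=f-\bar f$. Then
$$\begin{aligned}\langle f,Wf\rangle_\mu-\langle f^*,Wf^*\rangle_\mu&=I+2\langle g,Wf^*+W(\bar f-f^*)\rangle_\mu+\langle g,Wg\rangle_\mu\\&\le I+C\sqrt V\Big(\sigma+\frac{\epsilon\operatorname{dist}(\bar X)}{\sqrt m}\Big)+\epsilon V\\&\le I+C\sigma\sqrt V+\frac\lambda2V+\frac{C\operatorname{dist}(\bar X)^2}{mt^2}.\end{aligned}\tag{6}$$

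It remains to relate $\operatorname{dist}(\bar X)$ to $\bar\Delta$. Since $k\ge m$, we can write $\bar X=(\bar X\bar X^\top)^{1/2}Y$ with $YY^\top$ the identity, and then $G^{1/2}Y$ is ideal. Let $(s_i,e_i)$ and $(g_j,e'_j)$ be orthonormal eigenpairs of $\bar X\bar X^\top$ and $G$. Then
$$\operatorname{dist}(\bar X)^2\le\sum_{i,j}(\sqrt{s_i}-\sqrt{g_j})^2\langle e_i,e_j'\rangle^2\le4\|\bar\Delta\|_F^2+m\|\bar X^\top p\|^2.\tag{7}$$
Indeed, $(\sqrt s-\sqrt g)^2\le4(s-g)^2$ for $g\ge1/4$, and the null vector contributes $\|\bar X^\top p\|^2/\|p\|^2$.

Insert (5) and (6) into (2), and use $\sum_a\pi_a\mathcal E_a(f)\ge\lambda V$. The terms $I$ cancel, and (7) finishes the proof for $C_0$ large. ∎

From now on, $f$ is the $\delta$-minimizer of Theorem 1. Since $\mathcal L(f)\le\mathcal L^*+\sigma^2$, Lemma 2 gives
$$V\le C\sigma^2,\qquad\|\bar X^\top p\|\le C\sigma,\qquad\operatorname{dist}(\bar X)^2\le Cmt\sigma^2\le C.$$
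In particular, $\|\bar X\|_{\rm op}\le C$. With $\Sigma=\mathbb Eff^\top$, it follows that
$$\|\mathbb Ef\|\le\frac Ct,\qquad\|\Sigma\|_{\rm op}\le\frac Cm,\qquad\mathbb E_a\|Wf\|^2\le C\sigma^2+\frac{2\epsilon^2V}{\pi_a}\le C\sigma^2.\tag{8}$$

Also $\operatorname{Var}_af\le V/\pi_a\le C/t$, so $\bar f_a\ne0$. Define $z_a=\bar f_a/\|\bar f_a\|$ and $\nu_a=\mathbb E_a\|f-z_a\|^2$. Then
$$\nu_a\le2\operatorname{Var}_af\le C/t,\qquad z_a-\bar f_a=\tfrac12\nu_az_a.\tag{9}$$

For $y$ in the unit ball, put $N_f(y)=\mathbb E_{x'}e^{\langle y,f(x')\rangle/\tau}$ and
$$F_f(y)=\tfrac12\,\mathbb E_{x'}\Big[e^{\langle y,f(x')\rangle/\tau}\big(N_f(y)^{-1}+N_f(f(x'))^{-1}\big)f(x')\Big].$$
The derivative of $U$ at $f$ in direction $d$ is $2\mathbb E\langle F_f(f(x)),d(x)\rangle$. We write $F=F_f$.

**Lemma 3.** *On the unit ball, $F$ is bounded by $C/t$ and is $(C/t)$-Lipschitz. If an encoder $f+d$ differs from $f$ only on $\mathcal X_a$, then*
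$$\mathcal E_a(f)-\mathcal E_a(f+d)\le2\mathbb E_a\langle F(f)-Wf,d\rangle+\frac Ct\mathbb E_a\|d\|^2+\|\mathbb E_ad\|^2+\frac\delta{\pi_a}.\tag{10}$$
*Moreover, $\nu_a\le C\sigma^2$, and the component of $F(z_a)$ orthogonal to $z_a$ has norm at most $C\sigma$.*

*Proof.* The Jacobian of $F$ is $1/(2\tau)$ times the sum of a covariance matrix and a second-moment matrix of $f$. Both are taken under measures bounded by $C\mu$, so its norm is at most $C\|\Sigma\|_{\rm op}/\tau\le C/t$. Taylor's theorem and (8) give $N_f=1+O(1/t)$, and hence $\|F(0)\|\le C/t$.

Along $f_\xi=f+\xi d$, $\xi\in[0,1]$, the second derivative of $U$ is
$$\frac1\tau\mathbb E_x\operatorname{Var}_{x'\sim q_x}\big(\langle d(x),f_\xi(x')\rangle+\langle f_\xi(x),d(x')\rangle\big)+2\mathbb E_x\mathbb E_{x'\sim q_x}\langle d(x),d(x')\rangle .$$
Here $q_x$ is the softmax distribution of $f_\xi$, whose density with respect to $\mu$ is $1+O(1/\tau)$. The second-moment matrix of $f_\xi$ has norm at most $\|\Sigma\|_{\rm op}+\pi_a\le C/m$. Also $(\mathbb E\|d\|)^2\le\pi_a\mathbb E\|d\|^2$. So the second derivative is at most $(C/t)\mathbb E\|d\|^2+2\|\mathbb Ed\|^2$. Now (10) follows from (2), $\langle d,Wd\rangle_\mu=0$, and $\delta$-minimality.

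Apply (10) with $d=z_a-f$ on $\mathcal X_a$. By (9) and the bounds on $F$, we have $\mathbb E_a\langle F(f),d\rangle\le C\nu_a/t$. With (8), this gives
$$\lambda\nu_a/2\le C\sigma\sqrt{\nu_a}+C\nu_a/t+C\sigma^2,$$
so $\nu_a\le C\sigma^2$.

Finally, let $y\perp z_a$ be a unit vector. Rotate the features of $\mathcal X_a$ by $\exp(\sigma(yz_a^\top-z_ay^\top))$. This preserves $\mathcal E_a$, and
$$\|d\|\le\sigma,\qquad d=\sigma y+O(\sigma\|f-z_a\|+\sigma^2).$$
Thus (10) gives $0\le2\sigma\langle F(z_a),y\rangle+C\sigma^2$ for every such $y$. ∎

Let $\hat f(x)=z_{a(x)}$, and let $\hat X$ have rows $z_a$. By (9), $\|\hat X\|_{\rm op}\le\|\bar X\|_{\rm op}+C\sqrt m\,\sigma^2\le C$.

**Lemma 4.** *Theorem 1(a) holds.*

*Proof.* Let $\theta(x)\in[0,\pi]$ be the angle between $f(x)$ and $z_{a(x)}$. Put $h=C_1\sigma$, where $C_1$ is large enough that Lemma 3 gives $\Pr_a[\theta>h]\le1/2$ for every $a$. Fix $s\in[h,\kappa t\sigma]$, so that $s\le1/2$, and define
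$$\psi=\min\{\theta,\ s,\ \pi-\theta\},\qquad\chi=\min\{(\theta-s)_+,\ \pi-2s\}.$$
Move $f(x)$ along its meridian toward $z_{a(x)}$ until its angle is $\psi(x)$, and call the result $f(x)+d(x)$. Then $\|d\|\le\theta-\psi\le2\chi$ and $\theta\le s+2\chi$.

*The gain.* Two features in one cluster have inner product
$$\cos(\theta-\theta')-\sin\theta\sin\theta'\,(1-\cos\omega),$$
where $\omega$ is the angle between their meridians. We have $\sin\psi\le\sin\theta$ and $|\psi-\psi'|+|\chi-\chi'|\le|\theta-\theta'|$. For $0\le y\le y'\le\pi$,
$$\cos y-\cos y'\ge2\sin^2\frac{y'-y}2\ge\frac2{\pi^2}(y'-y)^2.$$
So the move raises the inner product by at least $\frac2{\pi^2}(\chi-\chi')^2$. Since $\chi$ vanishes on at least half the mass of each cluster,
$$\mathcal E_a(f)-\mathcal E_a(f+d)\ge c\,\mathcal E_a(\chi)\ge c\,\mathbb E_a\chi^2 .$$

*The cost.* We have $|\langle z_a,d\rangle|=\cos\psi-\cos\theta\le2\theta\chi$. Splitting $F(z_a)$ into its radial and orthogonal parts, Lemma 3 gives
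$$\langle F(f),d\rangle\le C(\sigma+\theta/t)\chi\le C\sigma\chi+C\chi^2/t .$$
Pointwise,
$$\|Wf\|\le\|W\hat f\|+W\theta\le C\sigma+\epsilon s+2W\chi\le C\sigma+2W\chi .$$
Also $\|\mathbb E_ad\|^2\le2\,\mathbb E_a\theta\;\mathbb E_a\chi\le C\sigma\mathbb E_a\chi$.

*The iteration.* Apply (10) to each cluster separately, multiply by $\pi_a$, and sum. Using $\langle\chi,W\chi\rangle_\mu\le\epsilon\mathbb E\chi^2$ and absorbing the small quadratic terms gives
$$\mathbb E\chi^2\le C\sigma\mathbb E\chi+Cm\delta .$$
By Cauchy–Schwarz, $\mathbb E\chi^2\le C\sigma^2\Pr[\theta>s]+Cm\delta$, with $C$ independent of $C_1$. For $C_0$ large we have $h\le1$, so $\chi\ge h$ whenever $\theta>s+h$. For $C_1$ large, therefore,
$$\Pr[\theta>s+h]\le\tfrac12\Pr[\theta>s]+m\delta/\sigma^2 .$$
Induction gives $\Pr[\theta>jh]\le2^{-j}+2m\delta/\sigma^2$ for integers $j$ with $0\le jh\le\kappa t\sigma$. The claim follows by taking $j=\lfloor s/h\rfloor$, because $\|f-\hat f\|\le\theta$. ∎

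**Lemma 5.** *We have $D:=\operatorname{dist}(\hat X)\le C\varrho$.*

*Proof.* Let $X^*$ be the ideal matrix closest to $\hat X$. Choose skew-symmetric matrices $A_a$ with $e^{A_a}z_a=z_a^*$ and $\|A_a\|_{\rm op}\le\frac\pi2\|z_a-z_a^*\|$. Write $A(x)=A_{a(x)}$, so that $(\mathbb E\|A\|_{\rm op}^2)^{1/2}\le CD/\sqrt m$. Put $f_\xi=e^{\xi A}f$ and $\hat f_\xi=e^{\xi A}\hat f$. We claim that
$$\Big|\frac d{d\xi}\big(\mathcal L(f_\xi)-\mathcal L(\hat f_\xi)\big)\Big|\le\frac{C\epsilon\sigma D}{\sqrt m}.\tag{11}$$

The terms $\mathcal E_a$ in (2) do not depend on $\xi$. The derivatives of the cross-cluster terms differ by
$$2\langle A(f_\xi-\hat f_\xi),Wf_\xi\rangle_\mu+2\langle A\hat f_\xi,W(f_\xi-\hat f_\xi)\rangle_\mu .$$
This obeys the bound in (11), since $\|Wf_\xi\|\le\epsilon$ pointwise and $\|f_\xi-\hat f_\xi\|_{L^2(\mu)}\le C\sigma$.

For $U$, let $\Phi$ be a scalar or vector function on the ball whose first two derivatives have operator norm at most $L$. By Taylor's theorem and (9),
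$$\|\mathbb E_a\Phi(f_\xi)-\Phi(e^{\xi A_a}z_a)\|\le L\nu_a\le CL\sigma^2 .$$
We use this three times. All the derivative bounds are independent of $k$.

1. With $\Phi=e^{\langle y,\cdot\rangle/\tau}$, we get $N_{f_\xi}=N_{\hat f_\xi}+O(\sigma^2)$ uniformly on the ball.
2. After this replacement, taking $\Phi$ to be the integrand defining $F$ gives $F_{f_\xi}=F_{\hat f_\xi}+O(\sigma^2)$ uniformly.
3. With $\Phi(y)=\langle F_{\hat f_\xi}(y),A_ay\rangle$, we find that the two derivatives of $U$ differ by $O(\sigma^2\,\mathbb E\|A\|_{\rm op})$.

Since $\sigma\le\epsilon$, this proves (11).

Now apply Lemma 2 to $\hat f$, for which $V=0$, and integrate (11). Since $\hat f_1=f^*$,
$$\frac{cD^2}{mt}\le\mathcal L(\hat f)-\mathcal L^*\le\mathcal L(f)-\mathcal L(f_1)+\frac{C\epsilon\sigma D}{\sqrt m}\le\delta+\frac{C\epsilon\sigma D}{\sqrt m}.$$
Hence $D\le C(\sqrt{mt\delta}+t\epsilon\sigma\sqrt m)\le C\varrho$. ∎

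*Proof of Theorem 1.* Part (a) is Lemma 4. Part (b) follows from Lemma 1(iii) and $|\langle z_a,z_b\rangle-G_{ab}|\le2D$.

For (c), note that $D\le1/4$ for $C_0$ large. Lemma 1(ii) then gives $\|\hat X^\top h\|\ge\|h\|/4$ for $h\perp\mathbf 1$. So any values $\pm1$ on the centers are interpolated by an affine function whose gradient has norm at most $4\sqrt m$. Its sign is wrong only when $\|f-\hat f\|\ge1/(4\sqrt m)$. By Lemma 3, this has probability $O(m\sigma^2)$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

**The ideal probe.** Take $X^*$ from Lemma 5, and let $B^*$ be the cross-entropy probe trained on $f^*$. Let $\Pi$ be the $r\times r$ matrix with columns $\Pi_j=\operatorname{softmax}(B^*z_j^*)$. Let $X_S^*$ consist of the source rows of $X^*$. Stationarity gives
$$\eta B^*=(I-\Pi)X_S^*,\qquad\text{so}\qquad\eta B^*z_a^*=(I-\Pi)(G_{ja})_{j\le r}.\tag{12}$$
The entries of $I-\Pi$ lie in $[-1,1]$, so Lemma 1(ii) bounds all these scores by $C$. Hence $c/r\le\Pi_{ij}\le C/r$. It follows that $\|I-\Pi\|_{\rm op}\le C$ and $\|B^*\|_{\rm op}\le C$.

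**The learned probe.** On source class $j$, put $d=f-z_j^*$ and $\Gamma=\operatorname{softmax}(B^*f)-\Pi_j$. The first two derivatives of softmax have operator norm at most $2$. Therefore
$$\|\Gamma\|\le C\|d\|,\qquad\|\mathbb E_j\Gamma\|\le C(\|\mathbb E_jd\|+\mathbb E_j\|d\|^2).$$
Subtracting the stationarity equation for $f^*$ gives, with $e_j$ the standard basis of $\mathbb R^r$,
$$\nabla J(B^*)=\sum_j(\mathbb E_j\Gamma)z_j^{*\top}+\sum_j(\Pi_j-e_j)(\mathbb E_jd)^\top+\sum_j\mathbb E_j[\Gamma d^\top].$$
The operator-norm bounds, (9), and Lemmas 3 and 5 now give
$$\|\nabla J(B^*)\|_F\le C\Big(\sum_j\|\mathbb E_jd\|^2\Big)^{1/2}+C\sum_j\mathbb E_j\|d\|^2\le C(D+D^2+m\sigma^2)\le C\varrho .$$
By strong convexity, $\|B-B^*\|_F\le C\varrho$. Thus, for $x\in\mathcal X_a$,
$$\|Bf(x)-B^*z_a^*\|_\infty\le C(\varrho+\|f(x)-z_a\|).\tag{13}$$

**The three cases.** All claims are vacuous if $s>2\kappa t\sigma$. Otherwise, discard the inputs with $\|f-\hat f\|>c's$, for a small constant $c'\le1/2$. Theorem 1(a) bounds their measure as required.

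(i) We have $\|\Pi(G_{ja})_j\|_\infty\le C/r$ and $G_{ja}=H_{aj}+O(\sigma+1/m)$. By (12) and (13),
$$\eta(Bf(x))_j=H_{aj}+O(1/r+\varrho+c's).$$
This error preserves a gap of size $s$.

(ii) By Lemma 1(iv) and uniqueness of $B^*$, all off-diagonal entries of $\Pi$ equal a single number $\omega\ge c/r$. So $I-\Pi=r\omega I-\omega\mathbf 1\mathbf 1^\top$. Moreover, $u_j$ and $n_j$ are the same for all source classes. By Lemma 1(iii), the ideal score gap is
$$\frac{r\omega}\eta(G_{ia}-G_{ja})=\frac{r\omega}\eta\big(H_{ai}-H_{aj}+O(\sigma)\big)\ge cs .$$
Now apply (13).

(iii) Each cluster mean is $z_b^*+O(\varrho)$. In the formula of Lemma 1(iii), centering cancels $u_j$. So the score of class $j$ is
$$H^T_{aj}+O(\varrho+\iota^2/\tau+c's)$$
plus a term independent of $j$. This proves Theorem 2.

Corollary 3 is case (ii), since the target has mass $r/m$. The identities (1) hold for the ideal centers up to $O(\sigma)$ by Lemma 1(iii) and (iv). Lemma 5 transfers them to the $z_a$. ∎

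### A.3 Proof of Proposition 4

**The graph.** For $i=1,2$, source class $i$ is one point $x_i$ of mass $1/4$. Target class $i$ has two points, $b_i$ of mass $\zeta/4$ and $o_i$ of mass $(1-\zeta)/4$. The edge weights are
$$w(b_i,o_i)=\frac{\zeta(1-\zeta)}{16},\qquad w(x_i,b_i)=w(x_1,x_2)=w(o_1,o_2)=\frac{\zeta\epsilon}4,\qquad w(x_i,o_{3-i})=\frac{\zeta\epsilon}{4\Lambda}.$$
The remaining mass goes on self-loops. Then $\lambda=1/4$, the leakage is $\sigma=\epsilon$ (attained at $b_i$), and $\alpha=\beta=\Lambda\gamma=4\zeta\epsilon$.

**Spectral loss.** Let $A_{xx'}=w(x,x')/\sqrt{\mu(x)\mu(x')}$. Up to a constant, the loss is the squared Frobenius distance between $A$ and the Gram matrix of $\sqrt\mu f$ (HaoChen et al., 2021). At $\epsilon=0$, the eigenvalues of $A$ are $1,1,1,1,\frac34,\frac34$. So for small $\epsilon$ the matrix $A$ is positive definite, and a minimizer keeps its top $\min(k,6)$ eigencomponents.

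Swapping the classes splits $A$ into even and odd $3\times3$ blocks
$$A^\pm(y,y')=A_{y_1y_1'}\pm A_{y_1y_2'},\qquad y,y'\in\{x,b,o\}.$$
For small $\epsilon$, the two smallest eigenvalues of $A$ are the smallest eigenvalues $\theta_\pm\approx3/4$ of these blocks.

In $A^-$, the entries $(x,b)$ and $(b,o)$ are positive, and $(x,o)$ is negative. Changing the sign of coordinate $b$ gives a matrix $\tilde A$ whose off-diagonal entries are all negative. By Perron–Frobenius, $\theta_-$ is simple and has a strictly positive eigenvector for $\tilde A$. So the corresponding unit eigenvector $e$ of $A^-$ has $e_xe_o>0$.

For a unit eigenvector $h$ of $A^+$ with eigenvalue $\theta_+$,
$$\theta_+\ge|h|^\top\tilde A|h|+2A_{x_1x_2}h_x^2>\theta_- .$$
The last inequality is strict because either $h_x\ne0$ or $|h|$ is not the Perron vector.

Thus, for each $k\ge4$, the optimal Gram matrix is unique and invariant under the swap. Its odd block is $A^-$ or $A^--\theta_-ee^\top$. In both cases the $(x,o)$ entry is negative, which means that
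$$\langle f(o_1),\ f(x_1)-f(x_2)\rangle<0 .$$
By symmetry, the score difference of either probe at an input $y$ is a positive multiple of $\langle f(y),f(x_1)-f(x_2)\rangle$. For cross-entropy this follows from stationarity as in (12). For the centered mean probe, it follows from $\mathbb E_Tf\perp f(x_1)-f(x_2)$. Both probes therefore misclassify $o_1$ and $o_2$, which proves (a).

**InfoNCE.** For the stated temperatures, the assumptions hold with $\kappa=\tau_0=1$. We have $\varrho\le2\epsilon$ and $\tau\log\frac{1+\alpha}{1+\gamma}\ge\tau\zeta\epsilon$. By Theorem 2(ii), the misclassified target inputs have $\mu$-measure at most $2e^{-c\tau\zeta}<\zeta/4$. Every input has mass at least $\zeta/4$, so none is misclassified. ∎

### A.4 Finitely many negatives

With $M$ independent negatives, InfoNCE replaces $N=N_f(f(x))$, up to an additive constant in the loss, by the average $Y$ of $M+1$ exponentials. One comes from the positive and $M$ come from the negatives. They all lie in a subinterval of $[c,C]$ of length $O(1/\tau)$. Conditional on $x$,
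$$|\mathbb EY-N|\le\frac C{\tau M},\qquad\mathbb E(Y-N)^2\le\frac C{\tau^2M}.$$
Taylor's theorem gives $\tau|\mathbb E\log Y-\log N|\le C/M$, uniformly in $f$. Every minimizer of the loss with $M$ negatives is therefore a $(2C/M)$-minimizer of $\mathcal L$. ∎
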